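\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\aein}{\ \mbox{a.e. in}\ [0,T]}

\begin{document}

\title{A Short Proof of the Optimality Conditions for Continuous-Time
Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of de Oliveira's Karush-Kuhn-Tucker theorem for
continuous-time linear programs. The optimal solution is perturbed only by
constant rational vectors, and the rest is linear algebra at a fixed instant.
The theorem, originally stated for $\beta$-active constraints with $\beta>0$,
is obtained for all $\beta\geq 0$. The new case $\beta=0$ yields the full rank
version of the theorem, strong duality and complementary slackness.
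\end{abstract}

\section{Introduction}

The subject of this note is the problem
$$
\begin{array}{ll}
\mbox{minimize} & F(z)=\displaystyle\int_0^T c(t)^\top z(t)\,dt\\
\mbox{subject to} & A(t)z(t)\leq b(t)\aein,\\
& z\in L^\infty([0,T];\mathbb{R}^n),
\end{array}
\eqno{\mathrm{(CLP)}}
$$
whose data $A(t)\in\mathbb{R}^{m\times n}$, $b(t)\in\mathbb{R}^m$ and
$c(t)\in\mathbb{R}^n$ are measurable and essentially bounded functions of $t$.

Continuous-time linear programs go back to Bellman \cite{bellman}, and their
duality theory was developed by Levinson \cite{levinson} and Reiland
\cite{reiland}, among others. Reiland showed that, in contrast with ordinary
linear programming, some constraint qualification is needed. For (CLP), de
Oliveira \cite{oliveira} introduced a regularity condition, $\beta$-RC, on the
constraints whose slack is at most a given $\beta>0$. His main theorem
\cite[Theorem 3.1]{oliveira} provides essentially bounded Karush-Kuhn-Tucker
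multipliers under this condition. A companion result
\cite[Theorem 3.2]{oliveira} shows that, under a full rank condition,
$\beta$-FR, the multipliers can be supported on the active constraints.

The proof in \cite{oliveira} is carried out in $L^\infty$. It passes through
two auxiliary optimization problems and an optimality condition taken from
\cite{monte}. A first multiplier is built from the Moore-Penrose
pseudo-inverse and then transferred to a set of independent rows. It is
bounded by means of three lemmas on singular values, one of which rests on
Weyl's inequalities, and its sign is found by a further perturbation. The
companion result requires a second argument of this kind, with an additional
variable.

Here we start from a different observation. For each $q\in\mathbb{Q}^n$, the
instants at which adding $q$ to an optimal solution preserves the constraints
and lowers the cost form a null set. These countably many tests are enough,
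because $\beta$-RC supplies a cone of feasible directions with nonempty
interior, in which rational vectors are dense. The multiplier is then the
solution of a square linear system, and Cramer's rule bounds it. None of the
auxiliary problems or lemmas above is needed. Moreover, the step length is
free to depend on $t$, so that $\beta=0$ is allowed. This is why the
companion result needs no separate argument.

Let us compare this with the other available approaches. For nonlinear
problems, do Monte and de Oliveira \cite{monte} use a uniform implicit
function theorem. More recently, do Monte, Moreira and de Oliveira
\cite{akkt,akktcq} derived asymptotic conditions from Ekeland's principle and
a weak maximum principle, and passed to the limit under a further
qualification. The full rank criterion given for the latter in
\cite[Theorem 4.2]{akktcq} involves all the constraints. One could also reduce
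(CLP) to finite-dimensional programs by interchanging minimization and
integration \cite[Theorem 14.60]{rw}, and then apply Farkas' lemma. That
reduction depends on the theory of measurable selections. Our proof uses
neither a selection theorem nor a theorem of the alternative.

The two devices we combine are classical. Perturbing on a measurable set, with
values taken from a countable dense set, is a familiar way of obtaining
pointwise conditions in optimal control. Reading off the sign of a multiplier
from a direction that relaxes exactly one of several independent constraints
is done in \cite{oliveira} itself, and in elementary proofs of the
Karush-Kuhn-Tucker theorem such as that of May \cite{may}, which builds on
Brezhneva, Tret'yakov and Wright \cite{btw}. Our contribution is to show that
these devices suffice for the theorem of \cite{oliveira}, including the case
$\beta=0$.

Section \ref{prelim} fixes the notation and the hypotheses. The optimality
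conditions are proved in Section \ref{optim}, and their consequences for
duality in Section \ref{dual}. Some final comments close the note.

\section{Preliminaries}\label{prelim}

We write $\Omega$ for the feasible set of (CLP), $I=\{1,\ldots,m\}$, and
$a_i(t)^\top$ for the $i$-th row of $A(t)$. We fix $K\geq1$ such that
$\|a_i(t)\|\leq K$ a.e. in $[0,T]$ for all $i\in I$. Inequalities between
vectors, strict or not, are componentwise, and $\chi_E$ is the characteristic
function of a set $E$. For $\bar z\in\Omega$ and $\beta\geq0$, let
$$
I_\beta(t)=\{i\in I: 0\leq b_i(t)-a_i(t)^\top\bar z(t)\leq\beta\}.
$$
Thus $I_0(t)$ indexes the active constraints, and $I_0(t)\subset I_\beta(t)$.

For $J\subset I$, the matrix with rows $a_i(t)^\top$, $i\in J$, is denoted by
$A^J(t)$, and the set of non-negative combinations of these $a_i(t)$ by
$\cone(A^J(t))$. Their Gram determinant is
$$
g_J(t)=\det\big(A^J(t)A^J(t)^\top\big).
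$$
For $J=\emptyset$, the cone is $\{0\}$ and the determinant is $1$.

The following conditions are those of \cite[Definitions 2.1 and 2.2]{oliveira},
except that we admit $\beta=0$.

\begin{definition}\label{defRC}
Let $\beta\geq0$. Condition $\beta$-RC holds at $\bar z\in\Omega$ if there are
a constant $\bar K>0$ and sets $I_\sharp(t)\subset I_\beta(t)$ with
$$
\cone(A^{I_\sharp(t)}(t))=\cone(A^{I_\beta(t)}(t))
\quad\mbox{and}\quad g_{I_\sharp(t)}(t)\geq\bar K\aein.
$$
\end{definition}

\begin{definition}
Let $\beta\geq0$. Condition $\beta$-FR holds at $\bar z\in\Omega$ if there is
a constant $\hat K>0$ with $g_{I_\beta(t)}(t)\geq\hat K$ a.e. in $[0,T]$.
\end{definition}

\section{Optimality Conditions}\label{optim}

We first prove the main theorem, then deduce its full rank version, and finish
with an example. For $\beta>0$, the first assertion below is
\cite[Theorem 3.1]{oliveira}. The second is the form in which the result is
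used for duality.

\begin{theorem}\label{main}
Suppose that $\bar z$ solves (CLP) and that $\beta$-RC holds at $\bar z$ for
some $\beta\geq0$. Then there is $u\in L^\infty([0,T];\mathbb{R}^m)$ with
\begin{equation}\label{kkt}
c(t)+\sum_{i\in I_\sharp(t)}u_i(t)a_i(t)=0,\qquad u(t)\geq0\aein.
\end{equation}
There is also $\hat u\in L^\infty([0,T];\mathbb{R}^m)$ such that, a.e. in
$[0,T]$,
\begin{equation}\label{kkthat}
c(t)+A(t)^\top\hat u(t)=0,\qquad \hat u(t)\geq0,\qquad
\hat u_i(t)=0\ \mbox{for}\ i\notin I_\beta(t).
\end{equation}
\end{theorem}

\begin{proof}
For $q\in\mathbb{Q}^n$, the measurable set
$$
E_q=\{t\in[0,T]: A(t)(\bar z(t)+q)\leq b(t),\ c(t)^\top q<0\}
$$
is null, since otherwise $\bar z+\chi_{E_q}q$ would be feasible and would cost
less than $\bar z$. Hence almost every $t$ lies in none of the sets $E_q$,
satisfies $A(t)\bar z(t)\leq b(t)$, and satisfies the conditions of Definition
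\ref{defRC}. Fix such a $t$ and put $B=A^{I_\sharp(t)}(t)$. The rows of $B$
are linearly independent, so $B$ is onto. We claim that, for
$d\in\mathbb{R}^n$,
\begin{equation}\label{claim}
Bd\leq0\quad\Longrightarrow\quad c(t)^\top d\geq0.
\end{equation}

Let $Bd\leq0$, and suppose first that $d$ is rational. For $i\in I_0(t)$ we
have $a_i(t)\in\cone(B)$, so $a_i(t)^\top d\leq0$. The other constraints have
positive slack. Thus $A(t)(\bar z(t)+d/k)\leq b(t)$ for a large integer $k$,
and $t\notin E_{d/k}$ gives $c(t)^\top d\geq0$. For general $d$, choose $p$
with $Bp<0$. The points $d+\varepsilon p$, $\varepsilon>0$, lie in the open
set $\{x:Bx<0\}$. So $d$ is a limit of rational points of that set, and
(\ref{claim}) follows.

Applying (\ref{claim}) to $\pm d$ with $d\in\ker B$ shows that $c(t)$ is
orthogonal to $\ker B$. That is, $c(t)=-B^\top v$ for some
$v=(v_i)_{i\in I_\sharp(t)}$. Applying it to a solution of $Bd=-e_i$, where
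$e_i$ is the unit vector of index $i\in I_\sharp(t)$, gives
$v_i=c(t)^\top d\geq0$. Therefore
\begin{equation}\label{point}
c(t)+B^\top v=0,\qquad v\geq0,\qquad v=-(BB^\top)^{-1}Bc(t).
\end{equation}

We now let $t$ vary. For each fixed $J\subset I$, define
$v^J(t)\in\mathbb{R}^m$ to be
$$
-\big(A^J(t)A^J(t)^\top\big)^{-1}A^J(t)c(t),
$$
completed by zeros outside $J$, if $g_J(t)\geq\bar K$, and to be $0$
otherwise. By Cramer's rule, its nonzero components are polynomials in the
entries of $A(t)$ and $c(t)$, divided by $g_J(t)\geq\bar K$. So each of the
finitely many functions $v^J$ belongs to $L^\infty([0,T];\mathbb{R}^m)$. If the
sets $\{t:I_\sharp(t)=J\}$ are measurable, then by (\ref{point}) the proof is
completed by taking
$$
u(t)=\hat u(t)=v^{I_\sharp(t)}(t).
$$

This measurability is used tacitly in \cite{oliveira}. Since Definition
\ref{defRC} does not demand it, we also show how to do without it. The sets
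$$
S_J=\{t: J\subset I_\beta(t),\ v^J(t)\geq0,\ c(t)+A(t)^\top v^J(t)=0\}
$$
are measurable, and $t\in S_{I_\sharp(t)}$ a.e. by (\ref{point}). List the
subsets of $I$ in any order, and let $\hat u(t)=v^J(t)$ for the first $J$ with
$t\in S_J$. This gives (\ref{kkthat}). Next let
$u_i=\max_J\chi_{S_J}v^J_i$, a non-negative function in $L^\infty$. Take $t$,
$B$ and $v$ as in (\ref{point}), and $i\in I_\sharp(t)$. Whenever $t\in S_J$,
the vector $-c(t)-v^J_i(t)a_i(t)$ lies in
$\cone(A^{I_\beta(t)}(t))=\cone(B)$. In its unique expansion in the rows of
$B$, the coefficient of $a_i(t)$ is $v_i-v^J_i(t)$. Hence $v^J_i(t)\leq v_i$,
with equality for $J=I_\sharp(t)$. So $u_i(t)=v_i$, and (\ref{kkt}) holds.
\end{proof}

The case $\beta=0$ contains \cite[Theorem 3.2]{oliveira}, as we see next.

\begin{theorem}\label{fullrank}
If $\beta$-FR holds at $\bar z\in\Omega$ for some $\beta\geq0$, then $0$-RC
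holds at $\bar z$ with $I_\sharp=I_0$. If, in addition, $\bar z$ solves (CLP),
there is $u\in L^\infty([0,T];\mathbb{R}^m)$ with
\begin{equation}\label{kkt0}
c(t)+\sum_{i\in I_0(t)}u_i(t)a_i(t)=0,\qquad u(t)\geq0\aein.
\end{equation}
\end{theorem}

\begin{proof}
Appending $a_i(t)$ to a family of vectors multiplies the Gram determinant by
the squared distance from $a_i(t)$ to their span, which is at most $K^2$.
Hence $\hat K\leq g_{I_\beta(t)}(t)\leq K^{2m}g_{I_0(t)}(t)$ a.e. in $[0,T]$.
This is $0$-RC with $I_\sharp=I_0$ and $\bar K=\hat KK^{-2m}$, and Theorem
\ref{main} gives (\ref{kkt0}).
\end{proof}

Neither of the cases $\beta=0$ and $\beta>0$ of the hypothesis in Theorem
\ref{main} includes the other.

\begin{example}
Let $T=n=1$, $m=2$ and $c(t)=-1$. For both systems of constraints below,
$\bar z=0$ is optimal and $I_0(t)=\{1\}$ for $t>0$.
\begin{enumerate}
\item[(i)] Take $z(t)\leq0$ and $-z(t)\leq t$. Then $0$-RC holds, and
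$u=(1,0)$. For $0<t\leq\beta$, the $\beta$-active rows generate the cone
$\mathbb{R}$, which no linearly independent family does. So $\beta$-RC and
$\beta$-FR fail for every $\beta>0$.
\item[(ii)] Take $tz(t)\leq0$ and $z(t)\leq t$. Then $1$-RC holds with
$I_\sharp(t)=\{2\}$, and $u=(0,1)$ satisfies (\ref{kkt}). However,
$g_{I_0(t)}(t)=t^2$, so $0$-RC fails, and (\ref{kkt0}) would force
$u_1(t)=1/t$. In particular, the lower bound on the determinant cannot be
replaced by positivity.
\end{enumerate}
\end{example}

\section{Duality Results}\label{dual}

We now recover strong duality and complementary slackness for the dual problem
of \cite{oliveira},
$$
\begin{array}{ll}
\mbox{maximize} & G(w)=\displaystyle\int_0^T b(t)^\top w(t)\,dt\\
\mbox{subject to} & A(t)^\top w(t)=c(t),\quad w(t)\leq0\aein,\\
& w\in L^\infty([0,T];\mathbb{R}^m),
\end{array}
\eqno{\mathrm{(CDP)}}
$$
whose feasible set is denoted by $\Theta$. For $z\in\Omega$ and $w\in\Theta$,
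substituting $c=A^\top w$ gives
\begin{equation}\label{gap}
F(z)-G(w)=\int_0^T\big(A(t)z(t)-b(t)\big)^\top w(t)\,dt.
\end{equation}
The integrand is non-negative. So $G(w)\leq F(z)$, and equality forces both
$z$ and $w$ to be optimal. This also shows that (\ref{kkt0}) is sufficient for
the optimality of $\bar z\in\Omega$: set $u_i(t)=0$ for $i\notin I_0(t)$ and
take $w=-u$.

The duality theorems of \cite{oliveira} that we reprove assume, for some
$\beta>0$, either $\beta$-FR, or $\beta$-RC with $I_\sharp(t)\subset I_0(t)$
a.e. Each alternative implies $0$-RC. For the first, this is Theorem
\ref{fullrank}. For the second, the inclusions
$I_\sharp(t)\subset I_0(t)\subset I_\beta(t)$ make the three corresponding
cones equal. The next two results therefore contain Theorems 4.8, 4.12 and
4.14 of \cite{oliveira}.

\begin{theorem}[Strong Duality]\label{strong}
Suppose that $\bar z$ solves (CLP) and that $0$-RC holds at $\bar z$. Let
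$\hat u$ be as in (\ref{kkthat}), with $\beta=0$. Then $\tilde w=-\hat u$
solves (CDP), and $G(\tilde w)=F(\bar z)$.
\end{theorem}

\begin{proof}
By (\ref{kkthat}), $\tilde w\in\Theta$ and $\tilde w_i(t)=0$ for
$i\notin I_0(t)$. So the integrand in (\ref{gap}) vanishes a.e. for the pair
$(\bar z,\tilde w)$.
\end{proof}

\begin{theorem}[Complementary Slackness]
Let $\bar z\in\Omega$ and $\bar w\in\Theta$, and suppose that $0$-RC holds at
$\bar z$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\bar z$ solves (CLP) and $\bar w$ solves (CDP);
\item[(ii)] $F(\bar z)=G(\bar w)$;
\item[(iii)] $\big(b(t)-A(t)\bar z(t)\big)^\top\bar w(t)=0$ a.e. in $[0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{gap}), statements (ii) and (iii) are equivalent and imply (i). If (i)
holds, Theorem \ref{strong} gives $G(\bar w)=G(\tilde w)=F(\bar z)$.
\end{proof}

\section{Conclusions}

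Both Karush-Kuhn-Tucker theorems of \cite{oliveira}, and with them strong
duality and complementary slackness, follow from a single argument based on
the density of $\mathbb{Q}^n$ and Cramer's rule. The argument also shows what
each part of the regularity condition does. The cone condition makes the
directions in (\ref{claim}) feasible, linear independence produces the
multiplier at each instant, and the uniform bound on the determinant keeps it
bounded. Positivity of $\beta$ is never used.

The proof relies on the freedom to modify a feasible solution on an arbitrary
measurable set. It therefore does not cover constraints that couple different
instants through an integral term, such as those in \cite{levinson,reiland}.
These lie outside the scope of \cite{oliveira} as well.

\end{document}
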